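# Dynamic Pricing with a Known Number of Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices to $T$ buyers and sees only who buys. Valuations are drawn independently from an unknown law with finite, unknown support. Existing distribution-dependent regret bounds are of order $\log T\log\log T$ when a lower bound on the smallest probability is given, and $\log^2T$ when the number of valuations is given. We determine the optimal asymptotic regret. With the exact number of valuations, it is $C\log T$ for almost every instance. The constant $C$ is the value of a linear program and can be twice the Graves–Lai constant. If the number is unknown or overestimated, logarithmic regret is impossible unless the lowest valuation is the only optimal price, but every faster-growing rate is attainable.

## 1 Introduction

In the posted-price problem of Kleinberg and Leighton (2003), a seller offers a price $X_t\in[0,1]$ to a buyer with hidden valuation $V_t$ and earns $X_t\mathbf 1\{V_t\ge X_t\}$. The valuations are i.i.d., and regret is measured against the best fixed price. Its minimax order is $T^{2/3}$, up to logarithms.

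Cesa-Bianchi, Cesari and Perchet (2019) studied valuations that take $K$ unknown values. Let $\Delta$ be the revenue gap between the two best valuations, and $p_{\min}$ the smallest probability. Given $\gamma\le p_{\min}$, their algorithm has regret of order
$$K\Big(\frac1\Delta+\frac{\log\log T}{\gamma^2}\Big)\log T .$$
They remove the need for $\gamma$ when there are at most two valuations. They also observe that, if $K$ is known, searching until $K$ valuations appear costs $K(\log T/p_{\min})^2$. Their lower bounds use instances that vary with $T$. This leaves open the optimal regret on a fixed instance, and the prior knowledge needed to make it logarithmic.

We answer both questions with the idea behind the sparse bandits of Kwon, Perchet and Vernade (2017). Their learner knows that exactly $s$ arms have a positive mean $\mu_i$. It finds them by round-robin, then forces logarithmically many pulls of each. Once $s$ arms are certified positive, the count rules out all the others, and the regret is of order $\sum_{i\le s,\,\Delta_i>0}(1/\Delta_i+\Delta_i/\mu_i^2)\log T$. In pricing, the sparse object is the set of jumps of the demand curve. Certifying $K$ jumps rules out a continuum of other prices, including those just below the optimum, which cannot otherwise be ruled out at logarithmic cost.

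Other work on discontinuous demand pursues different guarantees. Den Boer and Keskin (2020) obtain regret $O(\sqrt T\log T)$, and Bacchiocchi et al. (2025) obtain the worst-case rate $\tilde O(\sqrt{KT})$. Lazzaro and Pike-Burke (2025) locate jumps without regard to regret. Dai, Lin and Slivkins (2026) give nearly instance-optimal rates when the seller may offer menus. The theory of Graves and Lai (1997) concerns finitely many controls, and its natural extension is not tight here.

### 1.1 Contributions

Let $p_i$ be the probability of the $i$-th valuation and $\Delta_i$ its revenue gap. Knowing only $K$ and $T$, our algorithm CensusPricing guarantees
$$\limsup_{T\to\infty}\frac{\operatorname{Reg}(T)}{\log T}\le C_K(\nu)\le\sum_{\Delta_i=0}\frac2{p_i}+\sum_{\Delta_i>0}\Big(\frac3{2\Delta_i}+\frac{5\Delta_i}{p_i^2}\Big)\tag{1}$$
for every law $\nu$ with exactly $K$ valuations. We prove a matching lower bound $C_K(\nu)$ for almost every such law.

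If $K$ is only an upper bound, possibly infinite, logarithmic regret is attainable at $\nu$ if and only if the bound is exact or the lowest valuation is the only optimal price. With no prior knowledge, we obtain regret $o(g(T)\log T)$ for any prescribed $g\to\infty$.

## 2 The Pricing Problem

For $K\in\{2,3,\dots,\infty\}$, let $\mathcal M_K$ be the set of finitely supported laws on $[0,1]$ with at most $K$ atoms. For such a law $\lambda$, set
$$D_\lambda(x)=\lambda([x,\infty)),\qquad S_\lambda(x)=\lambda((x,\infty)),\qquad r^*_\lambda=\max_x xD_\lambda(x).$$
Thus $D_\lambda(x)$ is the demand at $x$, and $S_\lambda(x)$ is the demand just above $x$.

We omit the index for the true law $\nu\in\mathcal M_K$. Its atoms are $v_1<\dots<v_k$, with masses $p_i$ and demands $q_i=D(v_i)$, and we put $q_{k+1}=0$. We assume $r^*>0$, since otherwise there is no regret. The set $\mathcal O$ of optimal prices then consists of valuations. Define
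$$\Delta(x)=r^*-xD(x),\qquad\Delta^+(x)=r^*-xS(x),\qquad\Delta_i=\Delta(v_i),$$
$$\operatorname{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta(X_t).$$
On a plateau of $D$ ending at $v\in\mathcal O$, we have $\Delta(x)=D(v)(v-x)$. Elsewhere $\Delta$ is bounded away from zero. Hence, for some $c_\nu>0$,
$$\Delta(x)\ge c_\nu\operatorname{dist}(x,\mathcal O),\qquad x\in[0,1].\tag{2}$$

As in Cesa-Bianchi et al. (2019), algorithms may be randomized and may know $T$. A price above $1$ can be emulated by posting $0$ and recording no sale. We write $L=\log T$, and $N(A)$ for the number of rounds with $X_t\in A$.

The Bernoulli divergence $\operatorname{kl}:[0,1]^2\to[0,\infty]$ is jointly lower semicontinuous and is continuous in its second argument. It satisfies Pinsker's inequality $\operatorname{kl}(p,z)\ge2(p-z)^2$. We use the conventions $0\cdot\infty=0$ and $1/\infty=0$.

## 3 Lower Bound

**Definition 1.** An algorithm is *$K$-efficient* if its regret is $o(T^\alpha)$ for all $\alpha>0$ on every law with exactly $K$ atoms. For $K=\infty$, this is required on every finitely supported law.

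The alternatives that optimal prices cannot expose form the set
$$\Lambda=\{\lambda\in\mathcal M_K:\ D_\lambda=D\text{ on }\mathcal O,\ r^*_\lambda>r^*\}.$$

**Definition 2.** A finitely supported $\eta:[0,1]\to\mathbb R_+$ is *feasible* if
$$\sum_x\eta(x)\operatorname{kl}(S(x),S_\lambda(x))\ge1\quad\text{for all }\lambda\in\Lambda,\tag{3}$$
$$\eta(v)\ge 2/\operatorname{kl}(S(v),D(v))\quad\text{for all }v\in\mathcal O.\tag{4}$$
The constant $C_K(\nu)$ is the infimum of the cost $\sum_x\eta(x)\Delta^+(x)$ over feasible $\eta$, with $\inf\emptyset=\infty$.

**Theorem 1.** *Consider a $K$-efficient algorithm and $\nu\in\mathcal M_K$.*

*(a) If $k<K$ and $\mathcal O\ne\{v_1\}$, then $\operatorname{Reg}(T)/\log T\to\infty$.*

*(b) If $\mathcal O=\{v_i\}$ with $v_i<1$, then $\liminf\operatorname{Reg}(T)/\log T\ge C_K(\nu)/2$. Moreover, fix the masses and the other valuations. For Lebesgue-almost every position of $v_i$ that makes it the only optimal price,*
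$$\liminf_{n\to\infty}\frac{\operatorname{Reg}(2^n)}{\log 2^n}\ge C_K(\nu).$$

**Remarks.** The quantity $\eta(x)\log T$ represents the number of offers made just above $x$. Constraint (3) is of Graves–Lai type, and on its own it gives only half of (4). The other half pays for finding the optimal price to precision $1/T$. For an algorithm that does not use $T$, regret is nondecreasing, so the last bound holds along all horizons.

**Proof.** The chain rule and data processing (see Garivier, Ménard and Stoltz, 2019) give, for every event $A$,
$$\operatorname{KL}(\mathbb P_\nu,\mathbb P_\lambda)=\mathbb E_\nu\sum_{t=1}^T\operatorname{kl}(D(X_t),D_\lambda(X_t))\ge\mathbb P_\nu(A)\log\frac1{\mathbb P_\lambda(A)}-\log2.\tag{5}$$

Suppose that $\operatorname{Reg}(T)/L\to c<\infty$ along a sequence of horizons, and work along it. Let $\lambda\in\Lambda$, with exactly $K$ atoms if $K<\infty$. The laws $\nu$ and $\lambda$ share no optimal price, so (2) gives $\Delta+\Delta_\lambda\ge2\beta$ for some $\beta>0$. Let $A$ be the event that $\Delta(X_t)\le\beta$ in at least half of the rounds. By Markov's inequality, $\mathbb P_\nu(A)\to1$ and $\mathbb P_\lambda(A)\le T^{-1+o(1)}$. Therefore
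$$\liminf\operatorname{KL}(\mathbb P_\nu,\mathbb P_\lambda)/L\ge1.\tag{6}$$

Let $v_i$ be optimal, with $i\ge2$ in case (a). For small $\delta>0$, put
$$q=q_i,\qquad h=v_i/(1+\delta),\qquad\bar q=(1+2\delta)q,$$
so that $h\bar q>r^*$. When $i\ge2$, we take $\delta$ small enough that $h>v_{i-1}$ and $\bar q<q_{i-1}$. On $(v_{i-1},h]$ we have $\Delta\ge r^*\delta/(1+\delta)$, while $\operatorname{kl}(q,\bar q)=O(\delta^2)$ because $0<q<1$. Thus
$$\limsup\ \operatorname{kl}(q,\bar q)\,\mathbb E N((v_{i-1},h])/L=O(\delta).\tag{7}$$

*Part (a).* We use the hidden valuation of Cesa-Bianchi et al. (2019, Theorem 2), here at a fixed distance from $v_i$. Move mass $2\delta q$ from $v_{i-1}$ to $K-k$ new points just below $h$, or to one such point if $K=\infty$. The lowest new point has demand $\bar q$, so the resulting law lies in $\Lambda$. Its demand differs from $D$ only on $(v_{i-1},h]$, where it lies in $[q,\bar q]$. For small $\delta$, (7) contradicts (6).

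*Part (b): constructing an allocation.* Choose points $0=h_0<\dots<h_J=1$ that include all valuations and make $(h,v_i]$ one of the cells $(h_l,h_{l+1}]$. Call that cell *free*. Outside it, $\Delta$ is bounded away from zero. We can therefore take the other cells so short that $\Delta^+(h_l)\le(1+\delta)\Delta$ on $(h_l,h_{l+1}]$.

Along a subsequence, $\mathbb EN((h_l,h_{l+1}])/L$ converges to some $\mu_l<\infty$ for each non-free cell. Put $\eta(h_l)=\mu_l+\delta/J$ for these cells. The cost of $\eta$ is at most $(1+\delta)c+\delta$.

*Checking (3).* Let $\lambda\in\Lambda$ and $z_l=S_\lambda(h_l)$. We may assume that $\operatorname{kl}(S(h_l),z_l)$ is finite on all non-free cells, as (3) is otherwise immediate. Define $f$ on $[0,1]$ by $f(z)=z$ for $z\le q$ and $f(z)=\max(z,\bar q)$ for $z>q$.

Let $\lambda'$ be the law with demand $q$ on the free cell and $f(z_l)$ on each other cell. This demand is nonincreasing. Its values are images under $f$ of values of $D_\lambda$, so $\lambda'$ has no more atoms than $\lambda$.

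Let $y$ be optimal for $\lambda$. If $y$ lies in a non-free cell, then $D_{\lambda'}(y)\ge D_\lambda(y)$. If it lies in the free cell, then $D_\lambda(y)>q$, so $D_{\lambda'}(h)\ge\bar q$. In both cases $\lambda'\in\Lambda$.

If $\lambda'$ has too few atoms for (6), move a small mass $\gamma$ from its top atom to new points of $(v_i,1)$. This changes the demand by at most $\gamma$, and only above $v_i$. The free cell and the price $0$ contribute nothing to the divergence. Applying (6) and letting $\gamma\to0$, we get
$$\sum_l\mu_l\operatorname{kl}(S(h_l),f(z_l))\ge1.$$

Now $f(z_l)\ne z_l$ requires $q<z_l<\bar q$, and hence $i\ge2$ and $h_l<h$. If $S(h_l)\ge q_{i-1}$, applying $f$ decreases the divergence. The remaining such cells lie in $(v_{i-1},h]$ and contribute $O(\delta)$ by (7), uniformly in $\lambda$. So a multiple $\eta'=(1+O(\delta))\eta\ge\eta$ satisfies (3).

*Checking (4).* Apply (3) to the law obtained by moving $v_i$ slightly upward. This gives $\eta'(v_i)\ge1/\operatorname{kl}(q_{i+1},q_i)$, so $2\eta'$ is feasible. Letting $\delta\to0$ yields $C_K(\nu)\le2c$.

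For the last claim, take the horizons among powers of two. If $i=1$, constraint (4) is void. If $i\ge2$ and $k<K$, part (a) applies. If $i\ge2$ and $k=K$, Appendix A shows that, for almost every position of $v_i$, the cell starting at $v_i$ has $\mu_l\ge2/\operatorname{kl}(q_{i+1},q_i)$. In the first and third cases $\eta'$ is itself feasible, so $C_K(\nu)\le c$. ∎

## 4 CensusPricing

### 4.1 The CensusPricing algorithm

The inputs are $K$, a horizon $T\ge3$, and a margin $\sigma=\sigma_T\to0$ with $\sigma\ge\rho:=L^{-1/40}$. One may take $\sigma=\rho$. Set
$$\varepsilon=\rho^4,\qquad m=\lceil\rho^{-3}\rceil,\qquad j=\lceil\rho^{-10}\rceil,\qquad M=2^j,$$
$$\tau=\lceil L/\log M\rceil,\qquad n_0=\lceil\rho^{-20}\rceil,\qquad n_3=\lceil L/\varepsilon^2\rceil,\qquad G=\{0,\tfrac1m,\dots,\tfrac{m+1}m\}.$$

A *batch* of size $n$ at $x$ posts $x$ for $n$ rounds and records the frequency of sales. It is *accurate* if this frequency is within $\varepsilon$ of $D(x)$. It *matches* $p$ if the frequency is within $2\varepsilon$ of $p$. Let
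$$\operatorname{kl}_\varepsilon(p,z)=\min\{\operatorname{kl}(p',z):p'\in[0,1],\ |p'-p|\le2\varepsilon\}.$$
The Hoeffding and Chernoff bounds give
$$\mathbb P[\text{inaccurate}]\le2e^{-2n\varepsilon^2},\qquad\mathbb P[\text{matches }p]\le e^{-n\operatorname{kl}_\varepsilon(p,D(x))}.\tag{8}$$

The subroutine **Locate**$(n,\ell)$ first runs a batch of size $n$ at every $x\in G$, obtaining frequencies $\hat D(x)$. It picks $a\in G\cap[0,1]$ maximizing $x\hat D(x)$, and sets
$$b=a+1/m,\qquad\hat q=\hat D(a),\qquad\hat q'=\hat D(b),\qquad\hat r=a\hat q.$$
It then halves $[a,b)$ a total of $\ell$ times. Each time it runs a batch of size $n$ at the midpoint. It keeps the right half if the frequency is at least $(\hat q+\hat q')/2$, and the left half otherwise. All search intervals are closed on the left and open on the right.

The algorithm goes through five phases.

1. **Round-robin.** Run Locate$(n_0,j)$. Abort if $\hat q-\hat q'<\rho+5\varepsilon$. Otherwise put $\kappa=\operatorname{kl}(\hat q'+2\varepsilon,\hat q-3\varepsilon)$, which lies in $[2\rho^2,\infty)$.

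2. **Force-log.** Let $\hat\Delta(x)=\hat r-x\hat D(x)+3/m$. A *plan* is a map $n:G\to\{0,\dots,\lfloor L^2\rfloor\}$ such that $n(b)\ge2L/\kappa$ and
$$\sum_{x\in G}n(x)\operatorname{kl}_\varepsilon(\hat D(x),D_\lambda(x))\ge L\quad\text{for all }\lambda\in\mathcal M_K\text{ with }r^*_\lambda\ge\hat r+\sigma.\tag{9}$$
Choose a plan of least cost $P=\sum_xn(x)\hat\Delta(x)$, and abort if none exists. At every $x\in G\setminus\{b\}$, run a batch of size $n(x)+n_0$, and abort unless it matches $\hat D(x)$.

3. **Scan.** Let $n_1=\lceil(1/\kappa+\rho)\log M\rceil$. Starting from the interval returned by Locate, perform $\tau$ stages. In each stage, cut the current interval into $M$ equal pieces. Run batches of size $n_1$ at their right endpoints, from left to right, until one matches $\hat q'$. That piece becomes the current interval. Abort if none matches. The final interval $[u,u+w)$ has length $w\le1/T$.

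4. **Confirm.** Run a batch of size $n_3$ at $u$, and one of size $n_2=\lceil n(b)-L/\kappa\rceil+n_0$ at $u+w$. Abort unless they match $\hat q$ and $\hat q'$ respectively.

5. **Commit.** Post $u$ until the end.

To *abort* means to run Locate$(n_3,\lceil\log_2T\rceil)$ and then post the left endpoint of its interval until the end.

The count enters only through (9). It suffices to refute laws with at most $K$ atoms, and such a law cannot both reproduce $K$ observed jumps and hide another. The samples planned at $b$ are collected during the scan and the confirmation, where they also locate the optimal price.

Estimating, testing and falling back follows Lattimore and Szepesvári (2017) and Dong and Ma (2023). The scan combines the cautious search of Kleinberg and Leighton (2003) with Verdú's (1990) signalling over a channel with a free input. Following a search by a confirmation goes back to feedback coding (Yamamoto and Itoh, 1979).

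**Theorem 2.** *For every $\nu\in\mathcal M_K$, CensusPricing satisfies*
$$\limsup_{T\to\infty}\frac{\operatorname{Reg}(T)}{\log T}\le C_K(\nu)\qquad\text{and}\qquad\operatorname{Reg}(T)=O(\sigma^{-3}\log T).$$

### 4.2 Outline of the proof

We split the regret by phase, and prove the four lemmas below in Appendix B. Let $E$ be the event that every batch of phase 1 is accurate. All statements hold for $T$ large enough, depending on $\nu$ and $(\sigma_T)$. Statements on $E$ are uniform over the outcomes of phase 1 in $E$.

**Lemma 3.** *On $E$, a plan exists, $P=O(\sigma^{-3}L)$, and $P\le(C_K(\nu)+o(1))L$.*

*Main argument.* Round a feasible $\eta$ to the grid. Because of the margin $\sigma$, a law violating (9) can be perturbed into an element of $\Lambda$.

**Lemma 4.** *We have $ML^3\,\mathbb P[E^c]\to0$. The algorithm aborts with probability $o(L^{-3})$, and its conditional expected regret after aborting is $O(L^3)$.*

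*Main argument.* Each test or stage fails with probability $O(e^{-1/\rho})$.

**Lemma 5.** *On $E$, the conditional expected regret of phases 2–4 is at most $P+o(L)$.*

*Main argument.* Scanning below the optimum is almost free, and each stage uses about one batch above it.

**Lemma 6.** *We have $\mathbb E[\Delta(u)\mathbf 1\{\text{commit}\}]\le3/T$.*

*Main argument.* The confirmation rejects an interval that contains no valuation. Together with (9), it also rejects one that contains a suboptimal valuation.

To combine the lemmas, let the procedure finish even if it exceeds the horizon, and charge its final price for $T$ rounds. This can only increase the regret. Phase 1 lasts $(m+2+j)n_0=O(L^{3/4})$ rounds. Phases 2–4 always last at most $ML^3$ rounds, because $\tau n_1=O(L\rho^{-2})$. Hence
$$\operatorname{Reg}(T)\le\mathbb E[P\mathbf 1_E]+o(L)+ML^3\,\mathbb P[E^c]+O(L^3)\,\mathbb P[\text{abort}]+3,$$
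and Theorem 2 follows.

## 5 Optimality and the Role of the Count

### 5.1 Exact count

For $k=K$, Theorems 1 and 2 match at almost every instance. It remains to show that their common constant is finite.

**Proposition 7.** *If $k=K$, then $C_K(\nu)$ satisfies the bound in (1).*

**Proof.** Let $\delta>0$ be small. Set $\eta(v_i)=2/p_i^2$ for every $i$. For every suboptimal $v_i>0$, also set $\eta(v_i-\delta)=2/p_i^2+1/(2\Delta_i^2)$. Pinsker's inequality gives (4).

Suppose that $\lambda\in\Lambda$ violates (3). Then $|S_\lambda-S|<p_i/2$ at the points attached to $v_i$. Moreover, $S_\lambda(v_i-\delta)<q_i+\Delta_i$ for suboptimal $v_i>0$. There are two cases.

- If $v_i$ is optimal or zero, then $D_\lambda(v_i)=q_i>S_\lambda(v_i)$. So $\lambda$ has an atom at $v_i$, with revenue at most $r^*$.
- Otherwise $S_\lambda(v_i-\delta)>S_\lambda(v_i)$. So $\lambda$ has an atom in $(v_i-\delta,v_i]$, with revenue at most $v_i(q_i+\Delta_i)\le r^*$.

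We have found $K$ distinct atoms, so $\lambda$ has no others. This contradicts $r^*_\lambda>r^*$, and $\eta$ is feasible.

Since $\Delta^+(v_i)\le\Delta_i+p_i$, the limiting cost as $\delta\to0$ is at most
$$\sum_i\frac2{p_i}+\sum_{\Delta_i>0}\Big(\frac{4\Delta_i}{p_i^2}+\frac1{2\Delta_i}\Big).$$
Finally, $2/p_i\le1/\Delta_i+\Delta_i/p_i^2$ when $\Delta_i>0$. ∎

**Two valuations.** Let $k=K=2$, with $v_1<v_2p_2$ and $v_2<1$. A law in $\Lambda$ has one atom below $v_2$ and one atom of mass $p_2$ in $[v_2,1]$. Either the upper atom exceeds $v_2$, so that $S_\lambda(v_2)=p_2$, or the lower one exceeds $r^*$, so that $S_\lambda(v_1)=1$. Constraint (4) handles the first case, and any $\eta(v_1)>0$ handles the second. Hence
$$C_2(\nu)=\frac{2v_2p_2}{\log(1/(1-p_2))}.$$
This is at most $2$, whatever the revenue gap. The program with constraint (3) alone has exactly half this value.

### 5.2 Overestimated or unknown count

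**Proposition 8.** *If $\mathcal O=\{v_1\}$, then $C_K(\nu)<\infty$ for every $K\ge k$, including $K=\infty$.*

**Proof.** Constraint (4) is void. Let $\beta=\inf_{[v_1,1]}\Delta^+>0$. Put weight $2/\beta^2$ on each point $v_1+l\beta/2\le1$, for $l=0,1,\dots$. An optimal price $y$ of $\lambda\in\Lambda$ exceeds $r^*=v_1$. At the largest weighted point $x<y$,
$$xS_\lambda(x)\ge r^*_\lambda-\beta/2>xS(x)+\beta/2.$$
Pinsker's inequality now gives (3). ∎

Combining the two theorems with these propositions yields a complete classification.

**Corollary 9.** *A $K$-efficient algorithm can have regret $O(\log T)$ at $\nu\in\mathcal M_K$ if and only if $k=K$ or $\mathcal O=\{v_1\}$. CensusPricing does so at all these laws simultaneously. In particular, logarithmic regret throughout $\mathcal M_K$ is possible for $K=2$ and for no larger $K$.*

Without prior knowledge, take $K=\infty$ and $\sigma=\max(\rho,g(T)^{-1/4})$, for any $g\to\infty$. Theorem 2 gives regret $o(g(T)\log T)$ on every finitely supported law. By Theorem 1(a), the diverging factor cannot be removed. Kleinberg and Slivkins (2010) found a similar boundary for Lipschitz bandits on countably infinite compact spaces.

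### 5.3 Unknown horizon

One can restart the algorithm with horizons $2^{2^n}$. The logarithms of the horizons started by time $T$ sum to at most $4\log T+O(1)$. All the orders of growth obtained above therefore remain attainable, with leading constant at most $4C_K(\nu)$.

## 6 Conclusions and Open Questions

We have characterized when logarithmic regret is attainable with finitely many valuations, and found the optimal constant at almost every such instance. The results are asymptotic: we give no useful bound on the horizon at which they take effect, and no worst-case guarantee. We have not determined the exact constant when optimal prices tie, nor whether the factor $4$ for an unknown horizon can be removed. Efficient computation of the plan also remains to be studied.

## Appendix A. End of the Proof of the Lower Bound

The argument adapts the packing method of Rissanen (1986). Let $k=K$, $i\ge2$, and $I=\operatorname{kl}(q_{i+1},q_i)\in(0,\infty)$. Write $\nu_u$ for the law with $v_i$ replaced by $u$. Let $W$ be the open interval of positions $u<1$ at which this atom keeps its rank and is the only optimal price. We show that, for almost every $u\in W$ and all $u'>u$,
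$$\liminf_{T=2^n\to\infty}\mathbb E_uN((u,u'])/L\ge2/I.\tag{10}$$

Let $\hat u$ be a median of the posted prices. If $|\hat u-u|>z$, at least half of the prices are farther than $z$ from $u$. By (2) and Markov's inequality,
$$\mathbb P_u[|\hat u-u|>z]\le\frac{2\operatorname{Reg}_{\nu_u}(T)}{c_{\nu_u}zT}.$$

Fix rationals $\alpha\in(0,1/2)$, $u_0\in W$ and $d>0$. Put $U=\{u\in W:u\le u_0-2d\}$ and $y=T^{\alpha-1}$. For large $T$, efficiency gives $\mathbb P_{u_0}[|\hat u-u_0|>d]\le y$. Likewise, each fixed $u\in U$ eventually satisfies
$$\mathbb P_u[|\hat u-u|\le y]\ge1-1/L.\tag{11}$$

Let $B_T$ be the set of $u\in U$ that satisfy both (11) and $I\,\mathbb E_uN((u,u_0])\le(2-3\alpha)L$. If it is nonempty, take a maximal family $u_1,\dots,u_Q\in B_T$ with pairwise distances above $2y$. The events $\{|\hat u-u_l|\le y\}$ are disjoint. Once $y<d$, they are contained in $\{|\hat u-u_0|>d\}$. So one of them, say the $l$-th, has $\mathbb P_{u_0}$-probability at most $y/Q$.

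The demands of $\nu_{u_l}$ and $\nu_{u_0}$ differ only on $(u_l,u_0]$, where they equal $q_{i+1}$ and $q_i$ respectively. Inequality (5) gives
$$(2-3\alpha)L\ge(1-1/L)\log(QT^{1-\alpha})-\log2.$$
Hence $Q=O(T^{1-2\alpha})$. By maximality, $B_T$ has outer measure at most $4yQ=O(T^{-\alpha})$.

These bounds are summable over $T=2^n$. Almost every $u\in U$ therefore lies in only finitely many $B_{2^n}$. Since (11) eventually holds, such a $u$ eventually satisfies $I\,\mathbb E_uN((u,u_0])>(2-3\alpha)L$. Discard the null sets for all rational $(\alpha,u_0,d)$, choose $u_0\in(u,u')$, and let $\alpha\to0$. This proves (10). ∎

## Appendix B. Analysis of the CensusPricing Algorithm

We use repeatedly that $\varepsilon m\to0$ and $m\sigma^2\ge1/\rho\to\infty$. By monotonicity of the divergence, if phase 1 does not abort, then
$$\operatorname{kl}_\varepsilon(\hat q',z)\ge\kappa\qquad\text{for all }z\ge\hat q-3\varepsilon.\tag{12}$$

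**Lemma 10.** *For large $T$, suppose that all batches in a call to Locate are accurate. Then $[a,b)$ contains exactly one valuation $v^*$. This valuation is optimal and lies in the returned interval. Moreover, $\hat r\ge r^*-2/m$ and*
$$\Delta(x)+1/m\le\hat\Delta(x)\le\Delta(x)+4/m,\qquad x\in G.\tag{13}$$

**Proof.** Rounding an optimal price down to the grid loses at most $1/m$. Hence $r^*-1/m-\varepsilon\le\hat r\le r^*+\varepsilon$, which gives the last two claims.

It also gives $\Delta(a)\le1/m+2\varepsilon$. For large $T$, the price $a$ therefore lies on a plateau ending at an optimal valuation $v^*$. If $b\le v^*$, then
$$b\hat D(b)-a\hat D(a)\ge D(v^*)/m-2\varepsilon>0,$$
contrary to the choice of $a$. So $v^*\in[a,b)$, and for large $m$ it is the only valuation there. On $[a,b]$ the demand takes two values, whose difference is the mass of $v^*$. Accurate batches thus make every halving correct. ∎

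On $E$, it follows that phase 1 does not abort and that $\kappa$ is bounded away from zero.

**Proof of Lemma 3.** *The general bound.* Take every $\lfloor\sigma m/4\rfloor$-th point of $G$, starting from $0$. Give $\lceil L/\sigma^2\rceil$ samples to each of these $O(1/\sigma)$ points, and add $\lceil2L/\kappa\rceil$ samples at $b$.

Suppose that $r^*_\lambda\ge\hat r+\sigma$. Let $x$ be the largest selected point not exceeding a given optimal price of $\lambda$. Then
$$xD_\lambda(x)\ge r^*_\lambda-\sigma/4\ge x\hat D(x)+3\sigma/4.$$
Thus $\operatorname{kl}_\varepsilon(\hat D(x),D_\lambda(x))\ge2(3\sigma/4-2\varepsilon)^2\ge\sigma^2$. We have obtained a plan of cost $O(\sigma^{-3}L)$.

*The sharp bound.* Assume that $C_K(\nu)<\infty$. Fix $\delta>0$ and a feasible $\eta$. Add $\delta$ to $\eta(v)$ for each $v\in\mathcal O$, so that (4) is strict and the support $F$ of $\eta$ contains $\mathcal O$.

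For $x\in F$, let $\overline x$ be the smallest grid point strictly above $x$, and let $\underline x=\overline x-1/m$. For large $T$, the intervals $[\underline x,\overline x]$ are disjoint, $D(\overline x)=S(x)$, and $D(\underline v)=D(v)$ for $v\in\mathcal O$. Also $b=\overline{v^*}$. Set
$$n(\overline x)=\lceil(1+\delta)\eta(x)L\rceil\quad(x\in F),\qquad n(\underline v)=\lceil16L/\sigma^2\rceil\quad(v\in\mathcal O),$$
and $n=0$ elsewhere.

By (13), $\hat\Delta(\underline v)\le5/m$ and $\hat\Delta(\overline x)\to\Delta^+(x)$. The cost is therefore $(1+\delta)L\sum_x\eta(x)\Delta^+(x)+o(L)$. Strictness in (4) and lower semicontinuity give $n(b)\ge2L/\kappa$. It remains to verify (9).

Suppose that (9) fails along a sequence $T\to\infty$, for some outcomes in $E$ and laws $\lambda_T$. Each term of the sum is then below $L$. By Pinsker's inequality,
$$|D_{\lambda_T}(\underline v)-D(v)|\le\sigma/\sqrt{32}+3\varepsilon\le\sigma/4,\qquad v\in\mathcal O.$$

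We modify $\lambda_T$ in two steps. First, move its mass in $(x,\overline x)$ to $x$ for each $x\in F$, and its mass in $[\underline v,v)$ to $v$ for each $v\in\mathcal O$. The resulting law $\lambda'_T$ has no more atoms than $\lambda_T$, and its optimal revenue is smaller by at most $1/m$. It satisfies
$$S_{\lambda'_T}(x)=D_{\lambda_T}(\overline x),\qquad D_{\lambda'_T}(v)=D_{\lambda_T}(\underline v).$$

Second, let $\varphi$ interpolate linearly through $(0,0)$, $(1,1)$ and the points $(D_{\lambda'_T}(v),D(v))$ for $v\in\mathcal O$. The values $D(v)$ are distinct and positive. So for small $\sigma$, the map $\varphi$ is well defined, nondecreasing, and within $\sigma/4$ of the identity.

The law $\lambda''_T$ with demand $\varphi\circ D_{\lambda'_T}$ lies in $\mathcal M_K$, and its demand agrees with $D$ on $\mathcal O$. Its optimal revenue is at least $\hat r+3\sigma/4-1/m>r^*$. Hence $\lambda''_T\in\Lambda$.

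Pass to a subsequence on which $D_{\lambda_T}(\overline x)\to z_x$ for all $x\in F$. Then $S_{\lambda''_T}(x)\to z_x$ too. By (3) and continuity, $\sum_x\eta(x)\operatorname{kl}(S(x),z_x)\ge1$. Joint lower semicontinuity now gives
$$\liminf\frac1L\sum_{x\in F}n(\overline x)\operatorname{kl}_\varepsilon(\hat D(\overline x),D_{\lambda_T}(\overline x))\ge1+\delta,$$
a contradiction. So $n$ is a plan for large $T$. Let $\delta\to0$ and optimize over $\eta$. ∎

**Proof of Lemma 4.** By (8), $\mathbb P[E^c]\le2(m+2+j)e^{-2\rho^{-12}}$. Since $\log M=O(\rho^{-10})$, we get $ML^3\,\mathbb P[E^c]\to0$.

Now condition on an outcome of phase 1 in $E$. An accurate force-log batch matches its target.

Consider a stage of the scan whose interval contains $v^*$. At an endpoint $x\le v^*$, the demand is at least $\hat q-\varepsilon$. By (8) and (12), the probability that some such endpoint matches $\hat q'$ is at most
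$$Me^{-n_1\kappa}\le M^{-\rho\kappa}\le M^{-2\rho^3}\le e^{-1/\rho}.$$
At any endpoint $x>v^*$, the demand is $D(b)$. The batch there fails to match $\hat q'$ with probability at most
$$2e^{-2n_1\varepsilon^2}\le2e^{-1/\rho}.\tag{14}$$
Consequently, except with probability $3\tau e^{-1/\rho}$, the scan ends with $v^*\in[u,u+w)$. Accurate confirmation batches then match their targets.

There are $m+3$ force-log and confirmation batches, each of size at least $n_0$. A union bound gives an abort probability of $O(Le^{-1/\rho})=o(L^{-3})$.

After an abort, Locate lasts $O(Ln_3)=O(L^3)$ rounds. All its batches are accurate except with probability $O(LT^{-2})$. When they are, Lemma 10 shows that the final price is at most $1/T$ below an optimal one, and not above it. This price costs at most $1/T$ per round. ∎

**Proof of Lemma 5.** By (13), phase 2 costs at most $\sum_{x\ne b}n(x)\hat\Delta(x)+(m+1)n_0$, and the last term is $o(L)$. Since $\kappa$ is bounded away from zero on $E$,
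$$\tau n_1=L/\kappa+o(L)=O(L).$$

Every price in phases 3 and 4 lies in $[a,b]$ and within $1/(mM)$ of $v^*$, even if the scan errs. The prices not exceeding $v^*$ therefore cost at most
$$\frac{\tau Mn_1+n_2+n_3}{mM}=o(L)$$
in total.

Each price above $v^*$ costs at most $\Delta(b)+1/m\le\hat\Delta(b)$. By (14), a scan batch at such a price ends its stage with probability at least $1-2e^{-1/\rho}$. The expected number of offers above $v^*$ is thus at most
$$\frac{\tau n_1}{1-2e^{-1/\rho}}+n_2+n_3\,\mathbb P[u>v^*]=n(b)+o(L).$$
Here we used the bound $\mathbb P[u>v^*]\le3\tau e^{-1/\rho}$ from the previous proof. Adding the three contributions proves the lemma. ∎

**Proof of Lemma 6.** Take $T$ so large that valuations are more than $1/m$ apart and every positive $\Delta_i$ exceeds $\sigma+3\varepsilon$. Condition on $\hat D$, *whether or not it is accurate*, and assume that phase 1 does not abort and a plan exists. This fixes $a$, $b$, $\kappa$ and the plan. We may suppose that an independent batch has been drawn in advance for every remaining phase, stage and price. We distinguish three cases, each of which contributes at most $1/T$.

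*Case 1: $[u,u+w)$ contains an optimal valuation.* Then $\Delta(u)\le w\le1/T$.

*Case 2: it contains no valuation.* Then $D(u)=D(u+w)$. Condition also on $u$. If $D(u)<\hat q-3\varepsilon$, the confirmation at $u$ succeeds with probability at most $e^{-2n_3\varepsilon^2}\le T^{-2}$. Otherwise, by (12), the confirmation at $u+w$ succeeds with probability at most $e^{-n_2\kappa}$. This is at most $1/T$, because $n(b)\ge2L/\kappa$ gives $n_2\ge L/\kappa$.

*Case 3: it contains a suboptimal valuation $v_i$.* This is the only valuation in $[a,b)$. The possible final intervals partition $[a,b)$, so only one value of $u$ is concerned, and $D(u)=q_i$.

If $r^*<\hat r+\sigma$, then
$$a(\hat q-q_i)\ge\hat r-v_iq_i>\Delta_i-\sigma>3\varepsilon.$$
Hence $D(u)<\hat q-3\varepsilon$, and the confirmation at $u$ again succeeds with probability at most $T^{-2}$.

If $r^*\ge\hat r+\sigma$, then $\nu$ itself is one of the laws in (9). The value of $u$ determines the piece selected at every stage. The right endpoints of these pieces lie in $(v_i,b]$, where the demand equals $D(b)$.

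Committing to $u$ therefore requires a fixed family of independent batches to match their targets: the force-log batches, one scan batch per stage, and the confirmation at $u+w$. The last two kinds have target $\hat D(b)$ and total size $\tau n_1+n_2\ge n(b)$. By (8) and (9), the probability that they all match is at most
$$\exp\Big(-\sum_{x\in G}n(x)\operatorname{kl}_\varepsilon(\hat D(x),D(x))\Big)\le\frac1T.\qquad∎$$
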